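# Near-Optimal Strategic Regret for Contextual Bandits with Any Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker assigns one of $n$ actions to each of $T$ agents, who may alter their $d$-dimensional features within a budget to obtain an action they prefer. Rewards are linear in the unaltered features and are observed only for the assigned action. Harris, Podimata and Wu introduced this problem, proved a $T^{2/3}$ bound on strategic regret for two actions, and showed that three actions can force linear regret. Later online guarantees are also limited to two actions. We give one algorithm for all $n$ whose expected strategic regret against adaptively chosen agents is at most $\kappa T+O(nd\sqrt T\log T)$. Here $\kappa\ge0$ is the loss per round that can be forced even when the reward parameters are known. Thus $\tilde O(\sqrt T)$ regret is attainable on every instance on which sublinear regret is attainable at all. We also prove an $\Omega(nd\sqrt T)$ lower bound on instances with $\kappa=0$, and give a geometric criterion for $\kappa>0$.

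## 1 Introduction

People who know how an algorithm will judge them can adjust what they show it. A lender with several loan products faces applicants who present themselves so as to obtain the best product within reach, and it learns only the return on the product it offered. Harris, Podimata and Wu [11] model this as a *strategy-aware contextual bandit*. They measure performance by *strategic regret*, the loss relative to giving each agent the action that is best for that agent's true type. For two actions and i.i.d. agents with full-rank covariance, they prove a bound of $\tilde O(d^{1/3}T^{2/3})$ (their Theorem 4.3). For three actions they exhibit an instance on which linear policies cannot achieve sublinear regret (their Theorem 5.1). They ask whether $T^{2/3}$ can be improved, when the impossibility occurs, and whether three or more actions can be learned when it does not. We make three contributions. (1) For every number of actions, we achieve strategic regret $\kappa(\theta)T+O(nd\sqrt T\log T)$ against adaptively chosen agents, where the term $\kappa(\theta)T$ is unavoidable on the instance at hand. We need no covariance, density or gap assumption, and no knowledge of $\kappa(\theta)$. (2) We show that $\kappa(\theta)>0$ whenever actions with non-collinear parameters tie for best at an interior point of the type space. (3) We show that the term $nd\sqrt T$ is necessary in the worst case, even for i.i.d. agents and $\kappa(\theta)=0$. These results concern regret only: our algorithm is not computationally efficient.

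## 2 Related Work

We build on work on learning from strategic agents and on techniques from contextual bandits.

**Strategic learning.** Strategic classification originates with Hardt et al. [9]. Besides [11], two papers are especially close to ours. In [12], Harris, Podimata and Wu obtain $\tilde O(\sqrt T)$ strategic regret for two actions and i.i.d. agents whose density is bounded below, with a constant exponential in $d$. They obtain $\tilde O(T^{(d+1)/(d+2)})$ against an oblivious adversary, and leave three or more actions open. Harris, Agarwal, Podimata and Wu [10] prove that a policy giving every type its best action exists exactly when a condition called *separation of types* holds, and that it can fail for three actions. They learn policies offline from unmanipulated data, assuming a reward gap when $n\ge3$. Separation of types implies $\kappa(\theta)=0$, so our theorem gives $\tilde O(nd\sqrt T)$ online regret under that condition alone. Eliciting true types with a constant policy is the exploration step of [11], and Ahmadi, Blum and Yang [2] do this at random times.

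**Contextual bandits.** With truthful i.i.d. agents, the problem is a linear contextual bandit with regret $\tilde O(\sqrt{ndT})$ [3]. We use the confidence sets of [1] and adapt several other ideas. Favoring hypotheses that predict large regret is related to feel-good Thompson sampling [15]. Centering an estimator to remove a hidden baseline comes from semiparametric bandits [8, 13]. Our kernel is motivated by the rank argument of Russo and Van Roy [14], and its construction resembles the outlier removal of Dunagan and Vempala [6]. Combining two imperfect sources of information so that their errors multiply is the principle of doubly robust estimation [5]. Our $\sqrt T$ lower bound embeds a hypercube linear bandit in the style of [4].

## 3 Model and Preliminaries

Private types lie in a known bounded set $\mathcal X\subset\mathbb R^d$. Reported contexts lie in a known set $\mathcal Z$ with $\mathcal X\subseteq\mathcal Z\subseteq\mathbb R^d$. Both $\mathcal Z=\mathcal X$ and $\mathcal Z=\mathbb R^d$ appear in [11]. The actions are $[n]=\{1,\dots,n\}$, and agents strictly prefer higher actions. A *policy* is a map $\pi:\mathcal Z\to[n]$, and a *mixed policy* is a distribution over policies. We take measurability for granted throughout.

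---
**Interaction protocol.** In round $t=1,\dots,T$:

1. An adversary who knows the past selects a private type $\mathbf x_t\in\mathcal X$.
2. Without seeing $\mathbf x_t$, the decision maker chooses a policy $\pi_t$, possibly at random, and announces it.
3. The agent sees $\pi_t$ and reports a context $\mathbf x_t'\in\mathcal Z$.
4. The decision maker plays $a_t=\pi_t(\mathbf x_t')$ and observes a reward $r_t$.

---

**Assumption 3.1** (Linear rewards). *We have $r_t=\langle\theta_{a_t},\mathbf x_t\rangle+\varepsilon_t$. Conditionally on everything that precedes it, $\varepsilon_t$ has mean zero and is $1$-sub-Gaussian. The unknown parameter $\theta=(\theta_1,\dots,\theta_n)$ satisfies*
$$\|\theta\|_{\mathcal X}:=\max_a\sup_{\mathbf x\in\mathcal X}|\langle\theta_a,\mathbf x\rangle|\le1 .$$

**Assumption 3.2** (Best response). *There is a known budget $\delta>0$. An agent of type $\mathbf x$ reports a context within distance $\delta$ of $\mathbf x$ that yields the action*
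$$\alpha(\pi,\mathbf x):=\max\{\pi(\mathbf z):\mathbf z\in\mathcal Z,\ \|\mathbf z-\mathbf x\|_2\le\delta\}.$$
*If $\pi(\mathbf x)=\alpha(\pi,\mathbf x)$, the agent reports $\mathbf x$. Other ties are broken arbitrarily.*

**Definition 3.3** (Strategic regret). *The loss of a mixed policy $\rho$ on type $\mathbf x$ is*
$$\ell_\theta(\mathbf x,\rho):=\max_a\langle\theta_a,\mathbf x\rangle-\mathbb E_{\pi\sim\rho}\langle\theta_{\alpha(\pi,\mathbf x)},\mathbf x\rangle\in[0,2].$$
*The strategic regret is $R(T):=\sum_{t=1}^T\ell_\theta(\mathbf x_t,\pi_t)$.*

**Definition 3.4** (Unavoidable loss). *Let $\kappa(\theta):=\inf_\rho\sup_{\mathbf x\in\mathcal X}\ell_\theta(\mathbf x,\rho)$, where $\rho$ ranges over all mixed policies.*

Both $\ell_\theta(\mathbf x,\rho)$ and $\kappa(\theta)$ are $2$-Lipschitz in $\theta$ with respect to $\|\cdot\|_{\mathcal X}$.

## 4 Near-optimal strategic regret for any number of actions

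We first record what is possible when $\theta$ is known.

**Proposition 4.1.** *For every $\theta$ and every algorithm, including one that knows $\theta$, some adversary forces $\mathbb E[R(T)]\ge\kappa(\theta)T-1$.*

Indeed, the conditional law of $\pi_t$ given the past is a mixed policy $\rho_t$, and the adversary can choose $\mathbf x_t$ with $\ell_\theta(\mathbf x_t,\rho_t)\ge\kappa(\theta)-1/T$.

**Proposition 4.2.** *Let $\mathcal Z=\mathbb R^d$. Suppose there are a unit vector $\mathbf v$ and a nondecreasing $g:\mathbb R\to[n]$ such that $g(\langle\mathbf v,\mathbf x\rangle)$ is an optimal action for every $\mathbf x\in\mathcal X$. Then $\kappa(\theta)=0$. This holds whenever $\theta_1,\dots,\theta_n$ lie on a line, and in particular when $n=2$.*

This is the boundary shift of [11]: the policy $\pi(\mathbf z)=g(\langle\mathbf v,\mathbf z\rangle-\delta)$ has $\alpha(\pi,\mathbf x)=g(\langle\mathbf v,\mathbf x\rangle)$. If the parameters lie on a segment with endpoints $\theta_a,\theta_b$ and $a<b$, take $\mathbf v$ along $\theta_b-\theta_a$ and let $g$ jump from $a$ to $b$ at zero. The proposition also covers tiered instances that need all $n$ actions, such as $\mathbf x=(1,s)$ with $s\in[1,n]$ and $\theta_a=n^{-2}(-a^2/2,\,a)$.

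Our main theorem shows that not knowing $\theta$ adds only a $\sqrt T$ term to the bound of Proposition 4.1. The algorithm also accepts a finite, possibly empty, class $\Pi$ of policies, which lets it benefit from favorable sequences of agents. Put
$$D:=nd+1,\qquad\Lambda:=D\log(1+T),\qquad\Lambda':=\Lambda+\log(1+|\Pi|).$$

**Theorem 4.3.** *There is an absolute constant $C$ such that for every $T\ge2$, every instance and every adversary, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le\min\Big\{\kappa(\theta)T,\ \ 2\min_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\ell_\theta(\mathbf x_t,\pi)\Big\}+C\sqrt{\Lambda\Lambda'T}.$$
*In particular, with $\Pi=\emptyset$,*
$$\mathbb E[R(T)]\le\kappa(\theta)T+O\big(nd\sqrt T\log T\big).$$

Together with Proposition 4.1, this gives a dichotomy. If $\kappa(\theta)>0$, every algorithm can be forced to have linear regret. If $\kappa(\theta)=0$, Algorithm 1 has regret $O(nd\sqrt T\log T)$. By Proposition 4.2, the second case includes every two-action instance with unrestricted contexts. The proof is in Appendix A.2. We now describe the algorithm.

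**Coordinates.** Choose a basis $(\mathbf b_i)$ of the span of $\mathcal X$ that has maximum volume among bases in the closure of $\mathcal X$. By Cramer's rule, every type has coordinates in $[-1,1]$ in this basis. Replacing $\theta_a$ by $(\langle\theta_a,\mathbf b_i\rangle)_i$ preserves all rewards and does not increase the dimension. For the algorithm and its analysis, we may therefore assume that $\mathcal X$ spans $\mathbb R^d$, that $\mathcal X\subseteq[-1,1]^d$, and that $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal X}$. The map $\alpha$ is still computed in the original coordinates.

**Hypotheses.** Let $\mathcal N$ be a $(1/T)$-net of the unit ball of $\|\cdot\|_{\mathcal X}$, contained in that ball, with $|\mathcal N|\le(3T)^{nd}$. A *hypothesis* is a triple $h=(\theta^h,\rho_h,c_h)$ consisting of a parameter, a mixed policy and an allowance $c_h\in[0,2]$. For each $\vartheta\in\mathcal N$, the class $\mathcal H$ contains

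- one triple $(\vartheta,\rho,\kappa(\vartheta))$ with $\sup_{\mathbf x}\ell_\vartheta(\mathbf x,\rho)\le\kappa(\vartheta)+1/T$, and
- the triples $(\vartheta,\pi,0)$ for $\pi\in\Pi$.

Thus $\log|\mathcal H|\le2\Lambda'$. Write $\mathbf v_h:=(1,\theta^h)\in\mathbb R^D$, so that $\|\mathbf v_h\|_2^2\le D$.

**A kernel.** The following lemma lets us use the reward from one hypothesis's policy to score all the others without seeing the type.

**Lemma 4.4.** *Let $\nu$ be a distribution with support $S\subseteq\mathcal H$, and let $h,u\sim\nu$ be independent. There are functions $\tau:S\to(0,\infty)$ and $\psi:S\times S\to\mathbb R$ such that:*

1. *$\mathbb E_u\tau(u)\le\Lambda$, and $|\psi(h,u)|\le\tau(u)+\Lambda$ for all $h,u$;*
2. *$\mathbb E_u\psi(h,u)=0$ for all $h$, and $\mathbb E_{h,u}\psi(h,u)^2\le\Lambda$;*
3. *$\mathbb E_u\big\|\mathbb E_h[\psi(h,u)\mathbf v_h]-(\mathbf v_u-\mathbb E_h\mathbf v_h)\big\|_2^2\le\Lambda/T$.*

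**Parameters.** Set
$$\eta:=\sqrt{\frac{\Lambda'}{\Lambda T}},\qquad\gamma:=64\eta\Lambda,\qquad\beta:=\sqrt{d\log(1+T)+2\log(nT)}+\sqrt d+1 .$$
If $\gamma>1/4$, the algorithm plays arbitrarily, and the theorem follows from $R(T)\le2T$. We assume $\gamma\le1/4$ from now on, which implies $nd\le T$.

A *probe* of action $a$ is a round in which the constant policy $a$ is announced. In a probe the agent reports its true type. Summing over the probes $s<t$ of action $a$, define
$$V_{t,a}:=I+\sum_s\mathbf x_s\mathbf x_s^\top,\qquad\hat\theta_{t,a}:=V_{t,a}^{-1}\sum_s r_s\mathbf x_s .$$
Finally, write $y^+=\max\{y,0\}$ and put
$$L_t(h,u):=\ell_{\theta^h}(\mathbf x_t,\rho_u),\qquad b_t(h):=L_t(h,h)-c_h .$$
The algorithm evaluates these two quantities only in probes.

---
**ALGORITHM 1:** `Probe-and-Weigh`

Let $\mathcal H_1=\mathcal H$ and let $\nu_1$ be uniform. For $t=1,\dots,T$:

1. Apply Lemma 4.4 to $\nu_t$ to obtain $\tau_t,\psi_t$. Let $\bar\tau_t$ and $\bar c_t$ be the $\nu_t$-means of $\tau_t(u)$ and $c_u$. Set
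$$p_t(u)=\nu_t(u)\Big(1-2\gamma+\gamma\frac{\tau_t(u)}{\bar\tau_t}\Big),\qquad\omega_t(h,u)=\frac{\nu_t(u)}{p_t(u)}\psi_t(h,u).$$
The weights $p_t(u)$ sum to $1-\gamma$.
2. With probability $p_t(u)$, choose $u_t=u$ and announce $\pi_t\sim\rho_u$. Then set
$$s_t(h)=\bar c_t-c_h+\omega_t(h,u_t)\,(r_t+c_{u_t}).$$
3. With the remaining probability $\gamma$, probe a uniformly random action. Then set $s_t(h)=\bar c_t-c_h+G_t(h)/\gamma$, where
$$G_t(h):=\mathbb E_{u\sim\nu_t}\big[(1+\psi_t(h,u))(L_t(h,u)-c_u)\big]-2b_t(h)^+ .$$
4. Let $\mathcal H_{t+1}=\{h\in\mathcal H_t:\|\theta^h_a-\hat\theta_{t+1,a}\|_{V_{t+1,a}}\le\beta\text{ for all }a\}$. On this set let $\nu_{t+1}(h)\propto\nu_t(h)e^{\eta s_t(h)}$. If the set is empty, play arbitrarily from then on.

---

The idea behind the scores is as follows. The expected score of the correct hypothesis is essentially our expected loss minus its allowance. The expected score averaged over $\nu_t$ is essentially nonpositive, whatever the hidden type is. Loss beyond the allowance therefore raises the weight of the correct hypothesis, and that weight cannot exceed one.

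Probing at rate $\gamma$ would ordinarily contribute variance $1/\gamma$ and lead to $T^{2/3}$ regret. Here $G_t$ has two parts. One is controlled by the confidence width, whose square has a small sum over time. The other is controlled by $|b_t|$, and its variance is canceled by a negative term in the average score. This permits $\gamma$ of order $T^{-1/2}$.

**Remark 4.5.** The proof uses only two facts about agents: the action received is a known function $\alpha(\pi,\mathbf x)$, and constant policies elicit true types. Theorem 4.3 therefore extends to any known manipulation sets or costs with these properties. It also allows indifference between actions, provided it is resolved by a known rule.

## 5 Lower bounds for more than two actions

We first show that the linear term is a general phenomenon. The impossibility results of [11, 10] rest on specific examples. The following criterion applies to all policies and to every context space.

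**Theorem 5.1.** *Let $\mathbf x_0$ be an interior point of $\mathcal X$, and let $A_0$ be the set of optimal actions at $\mathbf x_0$. Suppose the vectors $\{\theta_a:a\in A_0\}$ do not lie on a line. Then there are a finitely supported distribution on $\mathcal X$ and a constant $c_0>0$ such that every policy has expected loss at least $c_0$. In particular, $\kappa(\theta)>0$.*

*Proof Sketch.* Place types around $\mathbf x_0$ at $n+1$ rapidly shrinking scales. The highest action received must be the same at two consecutive scales. The ball of agents who can reach that action then covers almost a hemisphere at the larger scale, and no action is optimal on such a set.

*Proof.* For $a\in A_0$ let $g_a(\mathbf y)=\max_{b\in A_0}\langle\theta_b-\theta_a,\mathbf y\rangle$. For each unit vector $\mathbf v$ there is a unit vector $\mathbf y$ with $\langle\mathbf y,\mathbf v\rangle>0$ and $g_a(\mathbf y)>0$. Otherwise every $\theta_b-\theta_a$ with $b\in A_0$ would be a multiple of $\mathbf v$. By compactness of the sphere, there are a finite set $Y$ of unit vectors and $c\in(0,1]$ with the following property: for every $a\in A_0$ and every unit $\mathbf v$, some $\mathbf y\in Y$ satisfies $\langle\mathbf y,\mathbf v\rangle\ge c$ and $g_a(\mathbf y)>0$.

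Choose $0<\varrho_0\le c\delta$ so that the closed ball of radius $\varrho_0$ about $\mathbf x_0$ lies in $\mathcal X$ and no action outside $A_0$ is optimal anywhere in it. For $0\le i\le n$ put
$$\varrho_i=(c/2)^i\varrho_0,\qquad F_i=\{\mathbf x_0+\varrho_j\mathbf y:i\le j\le n,\ \mathbf y\in Y\}.$$
We show that every policy $\pi$ gives some type in $F_0$ a suboptimal action. Since $F_0$ and $[n]$ are finite, the uniform distribution on $F_0$ then proves the theorem.

Let $a_i=\max_{\mathbf x\in F_i}\alpha(\pi,\mathbf x)$. These $n+1$ actions are nonincreasing in $i$, so $a_i=a_{i+1}=:a$ for some $i$. If $a\notin A_0$, we are done. Otherwise, since a type in $F_{i+1}$ receives $a$, there is a context $\mathbf z=\mathbf x_0+q\mathbf v$ with $\pi(\mathbf z)=a$, $\|\mathbf v\|_2=1$ and $0\le q\le\delta+c\varrho_i/2$. Take $\mathbf y\in Y$ for the pair $(a,\mathbf v)$, and let $\mathbf x=\mathbf x_0+\varrho_i\mathbf y$. Then
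$$\|\mathbf z-\mathbf x\|_2^2\le q^2-2c\varrho_iq+\varrho_i^2 .$$
The right side is convex in $q$. At $q=0$ it is at most $\delta^2$. At $q=\delta+c\varrho_i/2$ it is at most $\delta^2-c\varrho_i\delta+\varrho_i^2\le\delta^2$. Hence $\mathbf x$ can reach $\mathbf z$, and $a\le\alpha(\pi,\mathbf x)\le a_i=a$. Since $g_a(\mathbf y)>0$, action $a$ is suboptimal for $\mathbf x$. $\square$

All actions tie at the origin, so Proposition 4.2 and Theorems 4.3 and 5.1 give an exact criterion.

**Corollary 5.2.** *If $\mathcal Z=\mathbb R^d$ and $\mathcal X$ contains a neighborhood of the origin, then sublinear strategic regret against all adversaries is attainable if and only if $\theta_1,\dots,\theta_n$ lie on a line.*

Next we show that the second term of Theorem 4.3 is optimal up to its logarithm. The dependence $\sqrt{nd}$ available with truthful agents cannot be recovered.

**Theorem 5.3.** *Let $n\ge3$, $d\ge9$ and $T\ge n^8d^4$. There are a finite set $\mathcal X=\mathcal Z\subset\mathbb R^d$ and a budget $\delta$ with the following property. For every algorithm, there are a parameter $\theta$ with $\kappa(\theta)=0$ and a distribution of i.i.d. agents, who break ties by least movement, such that*
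$$\mathbb E[R(T)]\ge\frac{(n-2)(d-8)}{512}\sqrt T .$$

*Proof Sketch.* There are $M=(n-2)(d-8)$ groups of agents. Each should receive either the default action $2$ or a designated higher action, according to an unknown sign. The population is chosen so that the reward of the designated action has mean zero under both signs. Agents who receive the default action all report the same context, and any policy that distinguishes them incurs a loss that does not shrink with $T$. The only cheap observation is thus one noisy average of the signs, as in a linear bandit on an $M$-dimensional hypercube. The full proof is in Appendix B.

## 6 Conclusions and future research

For any number of actions, strategic regret consists of an unavoidable loss $\kappa(\theta)T$ and a learning cost whose worst-case order is $nd\sqrt T$, up to one logarithm.

The main remaining question is computational. Algorithm 1 maintains $T^{O(nd)}$ hypotheses and needs a nearly minimax mixed policy for each point of the net. It would be useful to identify type spaces that admit polynomial-time algorithms. Our lower bound uses a specially constructed finite context space and a long horizon, so a better dependence on $n$ and $d$ may be possible with unrestricted contexts. We also do not know whether the logarithm is necessary.

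## A Proofs from Section 4

### A.1 Proof of Lemma 4.4

Let $\lambda=1/T$ and $S_1=S$. For $i=1,\dots,|S|$ define
$$A_i=\lambda I+\sum_{h\in S_i}\nu(h)\mathbf v_h\mathbf v_h^\top .$$
Let $u_i$ maximize $\mathbf v_h^\top A_i^{-1}\mathbf v_h$ over $h\in S_i$, call the maximum $\tau(u_i)$, and set $S_{i+1}=S_i\setminus\{u_i\}$. Put $A_{|S|+1}=\lambda I$. Define
$$k(h,u_i)=\mathbf 1\{h\in S_i\}\,\mathbf v_h^\top A_i^{-1}\mathbf v_{u_i},\qquad\psi(h,u)=k(h,u)-\mathbb E_{u'\sim\nu}k(h,u').$$

*Property 1.* The matrix determinant lemma gives $\det A_{i+1}=(1-\nu(u_i)\tau(u_i))\det A_i$. Use $y\le-\log(1-y)$, followed by the AM–GM inequality and $\operatorname{tr}A_1\le D\lambda+D$. This gives
$$\mathbb E_u\tau(u)\le\log\det(A_1/\lambda)\le D\log(1+T)=\Lambda .$$
By Cauchy–Schwarz and the maximality of $u_i$, we have $|k(h,u_i)|\le\tau(u_i)$. Hence $|\psi(h,u)|\le\tau(u)+\Lambda$.

*Property 2.* The centering holds by definition. Also,
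$$\mathbb E_hk(h,u_i)^2=\mathbf v_{u_i}^\top A_i^{-1}(A_i-\lambda I)A_i^{-1}\mathbf v_{u_i}\le\tau(u_i).$$
Centering does not increase a second moment, so $\mathbb E\psi^2\le\mathbb Ek^2\le\Lambda$.

*Property 3.* We have $\mathbb E_h[k(h,u_i)\mathbf v_h]=\mathbf v_{u_i}-\mathbf f_{u_i}$, where $\mathbf f_{u_i}=\lambda A_i^{-1}\mathbf v_{u_i}$. Since $A_i\succeq\lambda I$, we get $\|\mathbf f_{u_i}\|_2^2\le\lambda\tau(u_i)$. The vector in property 3 is $-(\mathbf f_u-\mathbb E_{u'}\mathbf f_{u'})$, whose second moment is at most $\lambda\Lambda$. $\square$

### A.2 Proof of Theorem 4.3

Let $\mathbb E_t$ denote expectation conditional on the past and on $\mathbf x_t$. In the next two lemmas we fix a round with $\mathcal H_t\ne\emptyset$ and drop the index $t$ where convenient. The symbols $\mathbb E_h$ and $\mathbb E_u$ denote independent averages over $\nu_t$.

Let $\phi_u\in\mathbb R^{nd}$ have $a$-th block $\Pr_{\pi\sim\rho_u}(\alpha(\pi,\mathbf x_t)=a)\,\mathbf x_t$, and let $\mu_h=\max_a\langle\theta^h_a,\mathbf x_t\rangle$. Then
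$$L(h,u)=\mu_h-\langle\theta^h,\phi_u\rangle,\qquad\|\phi_u\|_2^2\le d .$$
We will use $1\le D\le\Lambda$ and $\eta\le1/256$.

**Lemma A.1** (Mean scores). *For every $h\in\mathcal H_t$,*
$$\mathbb E_ts(h)=\mathbb E_uL(h,u)-c_h-2b(h)^++\mathbb E_u\big[\psi(h,u)\langle\theta-\theta^h,\phi_u\rangle\big].\tag{1}$$
*Moreover,*
$$\mathbb E_h\mathbb E_ts(h)\le-\mathbb E_h|b(h)|+\Lambda/\sqrt T.\tag{2}$$

*Proof.* Given $u_t=u$, the mean reward is $\langle\theta,\phi_u\rangle$. Therefore
$$\mathbb E_ts(h)=\bar c-c_h+\mathbb E_u\big[\psi(h,u)(\langle\theta,\phi_u\rangle+c_u)\big]+G(h).$$
Substitute the definition of $G(h)$. The terms involving $c_u$ and $\bar c$ cancel, and $\mathbb E_u[\psi(h,u)\mu_h]=0$. This gives (1).

Let $\mathbf y_u=(\langle\theta,\phi_u\rangle,-\phi_u)$. Then $\langle\theta-\theta^h,\phi_u\rangle=\langle\mathbf v_h,\mathbf y_u\rangle$ and $\|\mathbf y_u\|_2^2\le D$. With $\bar\theta=\mathbb E_h\theta^h$, property 3 and Cauchy–Schwarz give
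$$\mathbb E_{h,u}\big[\psi(h,u)\langle\theta-\theta^h,\phi_u\rangle\big]\le-\mathbb E_u\langle\theta^u-\bar\theta,\phi_u\rangle+\sqrt{D\Lambda/T}.$$
On the other hand, $\mathbb E_{h,u}L(h,u)=\mathbb E_u[\mu_u-\langle\bar\theta,\phi_u\rangle]$. The sum of these two averages is thus at most $\mathbb E_uL(u,u)+\Lambda/\sqrt T$. Averaging (1) over $h$ and using $b-2b^+=-|b|$ proves (2). $\square$

Define the normalizer and the confidence width
$$N_t:=\mathbb E_he^{\eta s_t(h)},\qquad w_t:=\max_a\min\{1,\beta\|\mathbf x_t\|_{V_{t,a}^{-1}}\}.$$

**Lemma A.2** (Growth of the normalizer). $\ \mathbb E_t\log N_t\le\eta\big(\Lambda/\sqrt T+4w_t^2+74\eta\Lambda\big)$.

*Proof.* We use $e^y\le1+y+y^2$ for $|y|\le1$, and bound the second-order terms in each kind of round.

**Rounds that are not probes.** We have $\nu(u)/p(u)\le2$ and $\nu(u)\tau(u)/p(u)\le\Lambda/\gamma$. Properties 1 and 2 then give
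$$|\omega(h,u)|\le\frac\Lambda\gamma+2\Lambda\le\frac1{32\eta},\qquad\sum_up(u)\,\mathbb E_h\omega(h,u)^2\le2\Lambda .$$
Condition on everything in the round except the noise. Write $\omega=\omega(h,u_t)$, and let $z$ be the conditional mean of $\eta s(h)$. Then $|z|\le\eta(2+3|\omega|)$. By sub-Gaussianity, the conditional mean of $e^{\eta s(h)}$ is at most $\exp(z+\eta^2\omega^2/2)$. This exponent has absolute value at most $\eta(2+4|\omega|)\le1$, so
$$\exp(z+\eta^2\omega^2/2)\le1+z+\eta^2(33\omega^2+8).$$
The second-order contribution of these rounds to $\mathbb E_tN_t$ is at most $\eta^2(66\Lambda+8(1-\gamma))$.

**Probes.** We have $|L(h,u)-c_u|\le2$ and $\mathbb E_u|\psi(h,u)|\le2\Lambda$. Hence $|G(h)|\le2(1+2\Lambda)+4\le10\Lambda$, and $|\eta s(h)|\le2\eta+10/64\le1$.

All hypotheses in $\mathcal H_t$ satisfy the current confidence constraints. For $t=1$ this holds because $\beta\ge\sqrt d$. Thus $|\langle\theta_a^h-\theta_a^u,\mathbf x_t\rangle|\le2w_t$ for all $a$, and so
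$$|L(h,u)-c_u|\le|b(u)|+|L(h,u)-L(u,u)|\le|b(u)|+4w_t .$$
Property 2 gives $\mathbb E_{h,u}(1+\psi)^2\le1+\Lambda\le2\Lambda$. By Cauchy–Schwarz and $|b|\le2$,
$$\mathbb E_hG(h)^2\le4\Lambda\,\mathbb E_u(|b(u)|+4w_t)^2+8\,\mathbb E_hb(h)^2\le32\Lambda\,\mathbb E_h|b(h)|+128\Lambda w_t^2 .$$
Since $\gamma=64\eta\Lambda$, the second-order contribution of probes is at most
$$\gamma\eta^2\Big(8+\frac{2\,\mathbb E_hG(h)^2}{\gamma^2}\Big)\le8\gamma\eta^2+\eta\big(\mathbb E_h|b(h)|+4w_t^2\big).$$

Adding the two cases gives
$$\mathbb E_tN_t\le1+\eta\,\mathbb E_h\mathbb E_ts(h)+\eta\,\mathbb E_h|b(h)|+4\eta w_t^2+74\eta^2\Lambda .$$
Now apply (2), which cancels the term $\mathbb E_h|b(h)|$, and use $\log N_t\le N_t-1$. $\square$

Fix any $h^*\in\mathcal H$ with $\|\theta^{h^*}-\theta\|_{\mathcal X}\le1/T$. Let $I_t=\mathbf 1\{h^*\in\mathcal H_t\}$, which is determined before round $t$.

**Lemma A.3** (Confidence sets). *We have $\Pr(I_T=0)\le1/T$ and $\mathbb E\sum_tI_tw_t^2=O(\Lambda\sqrt T)$.*

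*Proof.* We use two results of [1] on ridge regression with predictable covariates $X_t$, conditionally $1$-sub-Gaussian noise, true parameter $\vartheta$ and $V_t=I+\sum_{s<t}X_sX_s^\top$.

- (Theorem 2.) With probability at least $1-\xi$, the ridge estimate satisfies $\|\hat\vartheta_t-\vartheta\|_{V_t}\le\sqrt{\log\det V_t+2\log(1/\xi)}+\|\vartheta\|_2$ for all $t$.
- (Lemma 11.) $\sum_{t\le T}\min\{1,\|X_t\|^2_{V_t^{-1}}\}\le2\log\det V_{T+1}$.

Apply these to each action $a$, with $X_t=\mathbf x_t\mathbf 1\{t\text{ is a probe of }a\}$ and $\xi=1/(nT)$. Here $\log\det V_{t,a}\le d\log(1+T)$ and $\|\theta_a\|_2\le\sqrt d$. Also $\|\theta_a^{h^*}-\theta_a\|_{V_{t,a}}^2\le(d+T)/T^2\le1$. By the choice of $\beta$ and a union bound, $h^*$ is never removed with probability at least $1-1/T$.

When $I_t=1$, round $t$ is a probe of $a$ with conditional probability $\gamma/n$. Since $w_t^2\le\beta^2\sum_a\min\{1,\|\mathbf x_t\|_{V_{t,a}^{-1}}^2\}$, we obtain
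$$\mathbb E\sum_tI_tw_t^2\le\beta^2\cdot\frac n\gamma\cdot2nd\log(1+T)=O(\Lambda^2/\gamma).$$
The last step uses $\beta^2=O(d\log(1+T))$. Finally, $\gamma\ge64\Lambda/\sqrt T$. $\square$

*Proof of Theorem 4.3.* We follow the usual exponential-weights argument [7]. The quantity $\nu_t(h^*)e^{\eta s_t(h^*)}/N_t$ is at most one whenever $I_t=1$. If also $I_{t+1}=1$, it is at most $\nu_{t+1}(h^*)$, because removing other hypotheses only increases the weight of $h^*$. Telescoping gives
$$\sum_{t:\,I_t=1}\big(\eta s_t(h^*)-\log N_t\big)\le\log|\mathcal H|\le2\Lambda'.\tag{3}$$

Suppose $I_t=1$. By (1), the choice of $h^*$ and $\mathbb E_u|\psi(h^*,u)|\le2\Lambda$,
$$\mathbb E_ts_t(h^*)\ge\mathbb E_u\ell_\theta(\mathbf x_t,\rho_u)-c_{h^*}-2b_t(h^*)^+-(2+2\Lambda)/T .$$
The algorithm's sampling distribution is a mixture that gives weight $1-2\gamma$ to $\nu_t$. Hence $\mathbb E_t\ell_\theta(\mathbf x_t,\pi_t)\le\mathbb E_u\ell_\theta(\mathbf x_t,\rho_u)+4\gamma$.

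By Lemma A.3, rounds with $I_t=0$ contribute at most $2$ to the expected regret. Taking expectations in (3) and applying Lemma A.2, we get
$$\begin{aligned}\mathbb E[R(T)]\le{}&c_{h^*}T+2\,\mathbb E\sum_tb_t(h^*)^+\\&+\frac{2\Lambda'}\eta+\Lambda\sqrt T+4\,\mathbb E\sum_tI_tw_t^2+74\eta\Lambda T+4\gamma T+2\Lambda+4 .\end{aligned}$$
By Lemma A.3 and the choice of $\eta$ and $\gamma$, the second line is $O(\sqrt{\Lambda\Lambda'T})$.

Let $\vartheta\in\mathcal N$ be within $1/T$ of $\theta$. For $h^*=(\vartheta,\rho,\kappa(\vartheta))$, we have $c_{h^*}\le\kappa(\theta)+2/T$ and $b_t(h^*)\le1/T$. This gives the first term of the minimum. For $h^*=(\vartheta,\pi,0)$, we have $c_{h^*}=0$ and $b_t(h^*)^+\le\ell_\theta(\mathbf x_t,\pi)+2/T$. This gives the second. $\square$

## B Proofs from Section 5

### B.1 The instances for Theorem 5.3

Put $m=n-2$, $k=d-8$, $M=mk$ and $\Delta=M/(8\sqrt T)$. Since $\sqrt T\ge m^2M^2$,
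$$\Delta\le\frac1{8m^2M}.\tag{4}$$
Indices $e=(j,i)$ range over $[m]\times[k]$. Choose distinct unit vectors $\xi_e\in\mathbb R^2$ within distance $0.01$ of $(1,0)$, and let $\mathbf e_i$ be the $i$-th basis vector of $\mathbb R^k$. Each point of $\mathcal X=\mathcal Z$ has the form $(\text{location},\ \zeta\cdot\text{features})\in\mathbb R^2\times\mathbb R^{6+k}$ for a small $\zeta>0$.

| Point | Location | Features |
|---|---|---|
| customer $(e,s)$, $s=\pm1$ | $\xi_e$ | $(1,j,j^2,s,0,0,\mathbf e_i)$ |
| outlet $e$ | $2\xi_e$ | $\mathbf 0$ |
| monitor $e$ | $3\xi_e$ | $(0,0,0,0,0,1,\mathbf 0)$ |
| hub | $(0.2,0)$ | $\mathbf 0$ |
| guards 1 and 2 | $(1,0.8)$ and $(3,0.8)$ | $(0,0,0,0,1,0,\mathbf 0)$ |

For $e\ne e'$, both $\|2\xi_e-\xi_{e'}\|_2$ and $\|2\xi_e-3\xi_{e'}\|_2$ exceed $1$. Choose $\delta\in(1,1.05)$ below all these numbers. For sufficiently small $\zeta$, the reachable sets are exactly as follows.

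- Customer $(e,s)$ reaches all customers, guard 1, the hub and outlet $e$. The hub is closer than the outlet.
- Monitor $e$ reaches all monitors, guard 2 and outlet $e$.
- Guard 1 reaches itself and all customers. Guard 2 reaches itself and all monitors.

Agents break ties by least movement, and then by a fixed order on $\mathcal X$. The two customers of an index have the same reachable set, so they always receive the same action.

For $\sigma\in\{\pm1\}^{[m]\times[k]}$, define mean rewards as follows, where $j'\in[m]$.

| Type | Action $1$ | Action $2$ | Action $2+j'$ |
|---|---|---|---|
| customer $((j,i),s)$ | $\frac s4-\frac14$ | $\frac s4$ | $\frac s4+\Delta\sigma_{j',i}-\frac{(j-j')^2}{4m^2}$ |
| monitor | $0$ | $-1$ | $0$ |
| guard | $0$ | $-1$ | $-1$ |
| hub or outlet | $0$ | $0$ | $0$ |

Each column is linear in the features, so this defines a parameter $\theta^\sigma$ with $\|\theta^\sigma\|_{\mathcal X}\le1$. Rewards take values $\pm1$ with these means, so the noise is $1$-sub-Gaussian.

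Under $\sigma$, each guard has probability $1/4$, each monitor has probability $1/(4M)$, and customer $(e,s)$ has probability $(1-4\Delta\sigma_es)/(8M)$. Thus the customers of index $e$ have total probability $1/(4M)$, and
$$\mathbb E[s/4\mid\text{customer of index }e]=-\Delta\sigma_e.\tag{5}$$

By (4), for a customer of index $e=(j,i)$, every action outside $\{2,2+j\}$ is worse than action $2$ by at least $1/(8m^2)$. The best action is $2+j$ if $\sigma_e=1$ and $2$ otherwise. Every other action loses at least $\Delta$.

Consider the policy that assigns $2$ to the hub, $2+j$ to outlet $(j,i)$ when $\sigma_{j,i}=1$, and $1$ to every other point. Under this policy every type receives an optimal action. Hence $\kappa(\theta^\sigma)=0$.

### B.2 Information available in one round

Given a policy $\pi$, classify the indices as follows. If $\pi$ assigns an action above $1$ to the point of any customer, monitor or guard, call every index *exposed*. Otherwise, call $e=(j,i)$

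- *pooled* if $\pi(\text{hub})=2\ge\pi(\text{outlet }e)$;
- *served* if $\max\{\pi(\text{hub}),\pi(\text{outlet }e)\}=2+j$;
- *exposed* in all remaining cases.

Let $W(\pi)$ be the number of exposed indices. The classification does not depend on $\sigma$.

**Lemma B.1.** *Under every $\sigma$, the expected loss of $\pi$ is at least $W(\pi)/(32m^2M)$.*

*Proof.* If $\pi$ assigns an action above $1$ to a customer, monitor or guard point, then some guard receives an action above $1$. The expected loss is then at least $1/4$, which suffices.

Otherwise, consider an exposed index $e=(j,i)$. Either its customers receive an action outside $\{2,2+j\}$, or $\pi(\text{hub})=1$ and $\pi(\text{outlet }e)=2$. In the first case these customers contribute at least $1/(32m^2M)$ to the expected loss. In the second, monitor $e$ receives action $2$ and contributes $1/(4M)$. $\square$

We give the decision maker the following *enlarged observation*, which always includes the reward. For a customer with a pooled index, it also contains only the word "pooled". For a customer with a served index, it contains the index. For any other agent, it contains the type.

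Pooled customers all report the hub, and the two customers of a served index make the same report. The actual observation is therefore a function of $\pi$ and the enlarged observation. Let $Q_{\sigma,\pi}$ be the law of the enlarged observation, and let $\sigma^e$ be $\sigma$ with coordinate $e$ flipped.

**Lemma B.2.** $\ \sum_e\mathrm{KL}(Q_{\sigma,\pi}\,\|\,Q_{\sigma^e,\pi})\le\Delta^2\,(2+34W(\pi))/M$.

*Proof.* For $\pm1$-valued variables with means $\mu,\mu'\in[-5/8,5/8]$, the $\chi^2$ bound gives
$$\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2 .$$
The mean rewards of customers and the conditional means of $s$ all lie in this interval.

Partition the agents into cells: each guard, each monitor, the customers of each non-pooled index, and all pooled customers together. The cell is observed, and its law does not depend on $\sigma$. By the chain rule we may bound the sum cell by cell.

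*Guards, monitors and served indices.* The rewards of guards and monitors do not depend on $\sigma$. By (5), a served index has mean reward zero under every $\sigma$. These cells contribute nothing.

*The pooled cell.* Suppose the set $P$ of pooled indices is nonempty. This cell has probability $|P|/(4M)$ and mean reward $-\Delta\sum_{e\in P}\sigma_e/|P|$. Each of the $|P|$ relevant flips changes the mean by $2\Delta/|P|$. The total contribution is at most
$$|P|\cdot\frac{|P|}{4M}\cdot\frac{8\Delta^2}{|P|^2}=\frac{2\Delta^2}M .$$

*An exposed index.* One flip changes the mean of $s$, by $8\Delta$. Given the type, at most one flip changes the mean reward, by $2\Delta$. The contribution is at most $(128+8)\Delta^2/(4M)=34\Delta^2/M$. $\square$

### B.3 Proof of Theorem 5.3

Suppose some algorithm has expected regret at most $\Delta T/64$ under every $\sigma$. By Lemma B.1 and (4),
$$\mathbb E_\sigma\sum_tW(\pi_t)\le32m^2M\cdot\frac{\Delta T}{64}\le\frac T{16}.$$
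Let $P_\sigma$ be the joint law of all policies and enlarged observations. The chain rule and Lemma B.2 give
$$\frac1M\sum_e\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^e})\le\frac{\Delta^2T}{M^2}\Big(2+\frac{34}{16}\Big)\le\frac18 .$$
By Pinsker's and Jensen's inequalities, $\frac1M\sum_e\mathrm{TV}(P_\sigma,P_{\sigma^e})\le1/4$ for every $\sigma$.

Let $\hat\sigma_{t,e}=1$ if the customers of index $e=(j,i)$ would receive action $2+j$ under $\pi_t$, and let $\hat\sigma_{t,e}=-1$ otherwise. Then
$$P_\sigma(\hat\sigma_{t,e}\ne\sigma_e)+P_{\sigma^e}(\hat\sigma_{t,e}\ne-\sigma_e)\ge1-\mathrm{TV}(P_\sigma,P_{\sigma^e}).$$
Averaging over uniform $\sigma$ and $e$, the probability that $\hat\sigma_{t,e}\ne\sigma_e$ is at least $3/8$ in every round. Each such index adds at least $\Delta/(4M)$ to the expected loss of $\pi_t$. The expected regret, averaged over $\sigma$, is therefore at least $3\Delta T/32$. This contradicts our supposition.

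Hence some $\sigma$ has expected regret greater than $\Delta T/64=M\sqrt T/512$. $\square$
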